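# A SHORT PROOF THAT LEGENDRE TRANSFORM COORDINATES LINEARIZE AFFINE SCALING TRAJECTORIES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Consider a standard form linear program that has a strictly positive feasible point. Bayer and Lagarias proved that its *Legendre transform coordinate mapping* is a real-analytic diffeomorphism from the relative interior of the feasible polyhedron onto a relatively open cone, and that it carries each nonconstant affine scaling trajectory onto the intersection of that cone with a straight line.

This paper proves their theorem from a one-line derivative computation, one orthogonality relation, and the fundamental theorem on ordinary differential equations. The inverse mapping is obtained by following the affine scaling flow for unit time. No barrier function is minimized, and no use is made of strict convexity, convex duality, or the inverse function theorem. The polyhedron may be unbounded or degenerate. The consequences for geodesics (in the bounded case), for algebraicity, and for Karmarkar's trajectories (in canonical form) are also derived, as is the extension to full rank systems of inequalities.

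## 1. INTRODUCTION

The affine scaling algorithm of Dikin [D] and the projective scaling algorithm of Karmarkar [K] each move through the relative interior of a polyhedron along a vector field. Bayer and Lagarias [BL1, BL2] studied the integral curves of these two fields, which they named *A-trajectories* and *P-trajectories*. The main theorem of [BL2] is that a single rational change of variables $\phi$, independent of the objective function, straightens all the A-trajectories [BL2, Theorem 4.1 and Corollary 4.1a, with Theorems 3.5 and 3.6]. It has a local part, that $d\phi$ makes the affine scaling field constant. It also has a global part, that $\phi$ is a diffeomorphism onto an explicit cone, and that each trajectory covers all of its line within the cone.

The local part was already known to have a one-line proof; see Alvarez, Bolte and Brahic [ABB, Proposition 5.5]. The work lies in the global part, and the earlier treatments known to us rest on convex optimization. Bayer and Lagarias invert $\phi$ by minimizing a logarithmic barrier function plus a linear term. Adler and Monteiro [AM] describe the trajectories as solutions of parametrized barrier problems. The paper [ABB], which allows much more general barriers, works within the theory of convex functions of Legendre type [R, §26]. Even in its most economical form, the variational route takes four steps beyond the local computation:

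1. A coercivity estimate and an optimality condition show that $\phi$ is onto.
2. Strict convexity shows that $\phi$ is one-to-one.
3. Definiteness of the Hessian and the inverse function theorem show that $\phi^{-1}$ is analytic.
4. The theory of differential equations identifies the inverse images of lines with maximal trajectories.

Our approach is to study the differential equation first. One identity, (3.5) below, determines exactly how long each solution exists. The solution at time one is then an analytic right inverse of $\phi$, so steps 1 and 3 are not needed. Step 2 is a special case of the same identity. The only general theorem used is the fundamental theorem on differential equations, including analytic dependence on parameters. Its existence and uniqueness part is already needed to define a trajectory.

The ingredients have earlier sources. Inverting a mapping by lifting lines through a differential equation is the method of Hadamard and Ważewski [Wa]; see De Marco, Gorni and Zampieri [DGZ]. We use this idea, but no global inversion theorem. The identity (3.5) is the orthogonality of primal and dual feasible directions, which is commonly used in interior-point theory to bound level sets [Wr, Chapter 2]. A continuation argument for the flow appears in [ABB, Theorem 4.1], where normal cones are used to prove existence for all positive time under additional hypotheses. The contribution here is to combine these ideas so that the flow replaces the variational construction of the coordinates. The results themselves are due to Bayer and Lagarias.

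## 2. SUMMARY OF RESULTS

A linear program is in *strict standard form* if it reads

$$
(2.1)\qquad \begin{cases}\text{minimize } \langle c,x\rangle,\\ Ax=b,\\ x\ge 0,\end{cases}
$$

with $x\in\mathbf R^n$, and has a feasible point $x>0$. Inequalities between vectors are coordinatewise. No rank condition is placed on $A$. Let $P$ be the feasible polyhedron and $P^\circ=\{x\in P:x>0\}$ its relative interior. Put $L=\ker A$, and let $\pi$ be the orthogonal projection onto $L$. For $x>0$ write $X=\operatorname{diag}(x)$ and $x^{-1}=(1/x_1,\dots,1/x_n)$.

The *Legendre transform coordinate mapping* is

$$
(2.2)\qquad \phi(x)=-\pi(x^{-1}),\qquad x\in P^\circ .
$$

Its values lie in

$$
C^\circ=\{-\pi s: s>0\}.
$$

This is a convex cone, open in $L$, and is the relative interior of $-\pi(\mathbf R^n_+)$.

Let $\pi_x$ be the orthogonal projection onto $\ker(AX)=X^{-1}L$. The *affine scaling vector field* is

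$$
(2.3)\qquad v_A(x;c)=-X\pi_x(Xc).
$$

It takes values in $L$, is linear in $c$, and is rational in $x$ with no poles for $x>0$. Given $p\in P^\circ$, let $x(t;c)$ be the maximal solution in $P^\circ$ of

$$
(2.4)\qquad \dot x=v_A(x;c),\qquad x(0)=p.
$$

The set of its values is the *A-trajectory* $T_A(p;c)$.

The fundamental theorem on ordinary differential equations [Di, Chapter X; H, Chapter II] applies to any vector field on an open subset $U$ of a finite-dimensional affine space that is jointly real-analytic in the point and a parameter $c$. It gives a unique maximal solution through a given initial point, defined on an open interval, with the following properties.

- **(F1)** As $t$ tends to a finite endpoint of that interval, the solution leaves every compact subset of $U$.
- **(F2)** The solution is defined on an open set of pairs $(t,c)$, and is real-analytic there.

§3 proves the main theorem using (F1) and (F2), and deduces the descriptions of A-trajectories as geodesics and as parts of algebraic curves. §4 treats P-trajectories. §5 transfers the theorem to constraints in inequality form. We do not revisit the further topics of [BL2], such as power series, limit points, duality and Hamiltonian systems.

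## 3. A-TRAJECTORIES AND LEGENDRE TRANSFORM COORDINATES

**Theorem 3.1.** *Let the constraints of (2.1) be in strict standard form, and fix any $p\in P^\circ$.*

(a) *For all $x\in P^\circ$ and $c\in\mathbf R^n$,*

$$
(3.1)\qquad d\phi_x\big(v_A(x;c)\big)=-\pi c .
$$

(b) *The solution $x(t;c)$ exists for exactly those $t$ with $\phi(p)-t\pi c\in C^\circ$, and*

$$
(3.2)\qquad \phi(x(t;c))=\phi(p)-t\pi c .
$$

(c) *The mapping $\phi$ is a real-analytic diffeomorphism of $P^\circ$ onto $C^\circ$, with inverse*

$$
(3.3)\qquad \phi^{-1}(y)=x\big(1;\,\phi(p)-y\big).
$$

(d) *One has $C^\circ=L$ if and only if $P$ is bounded.*

*Proof.* (a) Put $v=v_A(x;c)$. Differentiating (2.2) gives $d\phi_x(v)=\pi(X^{-2}v)$. For $h\in L$ the vector $X^{-1}h$ is fixed by $\pi_x$, so

$$
(3.4)\qquad \langle X^{-2}v,h\rangle=-\langle \pi_x(Xc),X^{-1}h\rangle=-\langle Xc,X^{-1}h\rangle=-\langle c,h\rangle .
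$$

This proves (3.1).

The other parts use the following identity. Suppose that $x\in P^\circ$ and $s\in\mathbf R^n$ satisfy $\phi(x)=-\pi s$. Then $x^{-1}-s$ is orthogonal to $L$, which contains $x-p$. Expanding $\langle x^{-1}-s,\,x-p\rangle=0$ gives

$$
(3.5)\qquad \langle s,x\rangle+\sum_{i=1}^n\frac{p_i}{x_i}=n+\langle s,p\rangle .
$$

(b) Let $J$ be the interval of existence of $x(t)=x(t;c)$, and let $I=\{t:\phi(p)-t\pi c\in C^\circ\}$. Integrating (3.1) gives (3.2), so $J\subseteq I$. Since $I$ is an interval, it suffices to show that no finite endpoint $\tau$ of $J$ lies in $I$.

Let $q$ be any vector with $\phi(p)-\tau\pi c=-\pi q$. By (3.2), the identity (3.5) holds with $x=x(t)$ and $s=q+(t-\tau)c$. Let $t\to\tau$, so that $s\to q$. If $x(t)$ stayed bounded, then (3.5) would bound every $1/x_i(t)$. This would confine $x(t)$ to a compact subset of $P^\circ$, contrary to (F1). So the positive vector $x(t)$ is unbounded as $t\to\tau$. But (3.5) keeps $\langle s,x(t)\rangle$ bounded above, which rules out $q>0$. As $q$ was arbitrary, $\tau\notin I$.

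(c) Given $y\in C^\circ$, take $c=\phi(p)-y\in L$. By (b), the point $x(1;c)$ exists and $\phi$ maps it to $y$. By (F2), it is a real-analytic function of $y$. It remains to see that $\phi$ is one-to-one. If $\phi(x)=\phi(p)$, then (3.5) with $s=p^{-1}$ reads

$$
\sum_{i=1}^n\Big(\frac{x_i}{p_i}+\frac{p_i}{x_i}\Big)=2n .
$$

Each term is at least $2$, with equality only if $x_i=p_i$. Hence $x=p$, and this applies to every $p\in P^\circ$.

(d) If $P$ is bounded, then so is $x(t)$, and the proof of (b) shows that $J$ has no finite endpoint. Thus $I=\mathbf R$ for every $c$, which gives $C^\circ=L$. Conversely, if $0\in C^\circ$, then some $s>0$ is orthogonal to $L$. Then $\langle s,x\rangle$ is constant on $P$, so $P$ is bounded. $\square$

Taking $c=-u$ in (3.1) gives the formula of [BL2, Theorem 3.6] for the inverse differential:

$$
(d\phi_x)^{-1}(u)=X\pi_x(Xu),\qquad u\in L.
$$

Parts (c) and (d) show that a bounded $P$ has a unique *center* $\phi^{-1}(0)$.

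**Corollary 3.1a.** *For a strict standard form linear program, $\phi$ maps $T_A(p;c)$ bijectively onto*

$$
\big(\phi(p)+\mathbf R\,\pi c\big)\cap C^\circ .
$$

*This set is a point if $\pi c=0$. Otherwise it is an open interval of a line with direction $\pi c$, and it is the entire line when $P$ is bounded.*

*Proof.* Combine parts (b), (c) and (d). $\square$

For unbounded $P$, the statement in [BL2, Corollary 4.1a] lists only half-lines and segments, but entire lines can occur too. For the single equation $x_1+x_2=2$ in $\mathbf R^3$ one has $C^\circ=\{(\alpha,-\alpha,\beta):\beta<0\}$. This cone is a union of lines in the direction $c=(1,-1,0)$.

**Corollary 3.1b.** *If strict standard form constraints define a bounded $P$, then $P^\circ$ carries a Riemannian metric isometric to Euclidean space of dimension $\dim L$. Its nonconstant maximal geodesics are exactly the A-trajectories of the objective functions that are not constant on $P$.*

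*Proof.* Pull back the Euclidean metric by the diffeomorphism $\phi:P^\circ\to L$. The objective function is nonconstant exactly when $\pi c\ne0$. The sets $\phi(p)+\mathbf R\,\pi c$ with $\pi c\neq0$ are precisely the lines in $L$. $\square$

For the statements on algebraicity we use two standard facts [BCR, §§2.2, 2.8]. The image of a semialgebraic set under a semialgebraic mapping is semialgebraic, of no larger dimension. A semialgebraic set has the same dimension as its real Zariski closure.

**Corollary 3.1c.** *For a strict standard form linear program, $\phi^{-1}$ is algebraic, in the sense that its graph lies in a real algebraic set of dimension $\dim L$. Every A-trajectory is semialgebraic and lies on a real algebraic curve.*

*Proof.* The graph of the rational mapping $\phi$ on $P^\circ$ is semialgebraic of dimension $\dim L$. Exchanging the factors gives the graph of $\phi^{-1}$. By Corollary 3.1a, an A-trajectory is the image of a point or an interval under this semialgebraic mapping, so its dimension is at most one. Now take Zariski closures. $\square$

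A feasible standard form program that is not strict reduces to the strict case on deleting the variables that vanish identically on $P$.

## 4. P-TRAJECTORIES IN LEGENDRE TRANSFORM COORDINATES

Let $e=(1,\dots,1)$. *Canonical form constraints* are

$$
(4.1)\qquad Ax=0,\qquad \langle e,x\rangle=n,\qquad x\ge0,
$$

where $Ae=0$. They are in strict standard form and define a bounded polyhedron. In this section $L$, $\pi$, $\phi$ and $T_A$ refer to the whole system (4.1). Thus $L=\ker A\cap e^\perp$ and $\phi(e)=0$. The trajectories through $e$ are called *central*.

Let $v_0(x;c)$ be the affine scaling field of the homogeneous constraints $Ax=0$, $x\ge0$. The *projective scaling vector field* [BL2, (2.4)] can be written

$$
(4.2)\qquad v_P(x;c)=v_0(x;c)+\lambda(x)\,x,\qquad \lambda(x)=-\tfrac1n\langle e,v_0(x;c)\rangle .
$$

It takes values in $L$, and its maximal integral curves in $P^\circ$ are the *P-trajectories*.

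**Theorem 4.1.** *For canonical form constraints, all $x\in P^\circ$ and all $c\in\mathbf R^n$,*

$$
(4.3)\qquad d\phi_x\big(v_P(x;c)\big)=-\pi c-\lambda(x)\phi(x).
$$

*Proof.* By (3.4) for the homogeneous constraints, $X^{-2}v_0+c$ is orthogonal to $\ker A$, hence to $L$. So $\pi(X^{-2}v_0)=-\pi c$. Also $\pi(X^{-2}x)=-\phi(x)$. $\square$

**Corollary 4.1a.** *For a canonical form linear program, $\phi$ maps the P-trajectory through $p$ into the span of $\phi(p)$ and $\pi c$. The central P-trajectory is contained in $T_A(e;c)$. If $\pi c\ne0$, the two are equal exactly when $v_P$ has no zero on $T_A(e;c)$.*

*Proof.* Let $x(t)$ be the integral curve of $v_P$ with $x(0)=p$, and let $w(t)$ be the component of $\phi(x(t))$ orthogonal to the span. By (4.3), $\dot w=-\lambda(x(t))\,w$. Since $w(0)=0$, we get $w\equiv0$.

For $p=e$ the span is $\mathbf R\,\pi c$, which equals $\phi(T_A(e;c))$ by Corollary 3.1a. When this is a line, the field (4.3) is tangent to it. An orbit of a smooth vector field on a line fills the line exactly when the field has no zero. $\square$

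**Corollary 4.1b.** *In canonical form, each P-trajectory lies on a real algebraic curve.*

*Proof.* We rederive the radial projection property found in [BL1]. Let $x(t)$ be an integral curve of $v_P$, and set

$$
\rho(t)=\exp\Big(-\int_0^t\lambda(x(r))\,dr\Big),\qquad z(t)=\rho(t)x(t).
$$

Since $v_0$ is homogeneous of degree two in $x$,

$$
\dot z=\rho\,v_0(x;c)=\rho^{-1}v_0(z;c).
$$

After the change of time $du=dt/\rho$, this says that $z$ moves on an A-trajectory of the homogeneous constraints. By Corollary 3.1c that trajectory is semialgebraic of dimension at most one. The same holds for its image under $z\mapsto nz/\langle e,z\rangle$, and this image contains every $x(t)$. $\square$

## 5. LINEAR PROGRAMS IN INEQUALITY FORM

Let $Q\subseteq\mathbf R^k$ be a nonempty polyhedron given by

$$
(5.1)\qquad \langle a_j,z\rangle\ge b_j,\qquad 1\le j\le m.
$$

Let $M$ be its affine hull, $D$ the subspace parallel to $M$, and $\pi_D$ the orthogonal projection onto $D$. Number the constraints so that the first $n$ are those that are strict somewhere on $Q$. Let $B$ be the matrix with rows $a_1,\dots,a_n$, and let $\sigma(z)=Bz-(b_1,\dots,b_n)$ be the vector of their slacks. The relative interior of $Q$ is $Q^\circ=\{z\in M:\sigma(z)>0\}$. The Legendre transform coordinate mapping of (5.1) and its cone are

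$$
\Phi(z)=-\pi_DB^T\big(\sigma(z)^{-1}\big),\qquad K^\circ=\{-\pi_DB^Ts:s>0\}.
$$

The conditions $x\in\sigma(M)$, $x\ge0$ are strict standard form constraints, with $L=BD$ and $P^\circ=\sigma(Q^\circ)$.

The system (5.1) has *full rank* if $a_1,\dots,a_m$ span $\mathbf R^k$. In that case its A-trajectories for the objective function $\langle c,z\rangle$ are defined as in [BL2, §8]. One chooses $\tilde c$ so that $\langle\tilde c,\sigma(z)\rangle-\langle c,z\rangle$ is constant on $M$, and pulls the A-trajectories for $\tilde c$ back to $Q^\circ$ by $\sigma$.

**Theorem 5.1.** *For any feasible system (5.1), $\Phi$ maps $Q^\circ$ onto $K^\circ$. If the system has full rank, then $\Phi$ is a real-analytic diffeomorphism between these sets, and it maps the A-trajectory through $z_0\in Q^\circ$ onto*

$$
\big(\Phi(z_0)+\mathbf R\,\pi_Dc\big)\cap K^\circ .
$$

*Proof.* The linear mapping $G=\pi_DB^T:\mathbf R^n\to D$ is the adjoint of $B|_D$, so its kernel is $L^\perp$. Hence $G=G\pi$, and

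$$
(5.2)\qquad \Phi=G\circ\phi\circ\sigma,\qquad K^\circ=G(C^\circ).
$$

The first assertion follows from Theorem 3.1(c).

The subspace $D$ is orthogonal to $a_{n+1},\dots,a_m$, so in the full rank case $B|_D$ is one-to-one. Then $\sigma:M\to\sigma(M)$ is an affine isomorphism and $G:L\to D$ is a linear isomorphism. The condition on $\tilde c$ says that $G\pi\tilde c=\pi_Dc$, so $\tilde c$ exists and $\pi\tilde c$ is unique. The remaining assertions follow from (5.2), Theorem 3.1(c) and Corollary 3.1a. $\square$

## REFERENCES

- [AM] I. Adler and R. D. C. Monteiro, *Limiting behavior of the affine scaling continuous trajectories for linear programming problems*, Math. Programming **50** (1991), 29–51.
- [ABB] F. Alvarez, J. Bolte and O. Brahic, *Hessian Riemannian gradient flows in convex programming*, SIAM J. Control Optim. **43** (2004), 477–501. (Numbering as in arXiv:1811.10331.)
- [BL1] D. A. Bayer and J. C. Lagarias, *The nonlinear geometry of linear programming. I. Affine and projective scaling trajectories*, Trans. Amer. Math. Soc. **314** (1989), 499–526.
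- [BL2] D. A. Bayer and J. C. Lagarias, *The nonlinear geometry of linear programming. II. Legendre transform coordinates and central trajectories*, Trans. Amer. Math. Soc. **314** (1989), 527–581.
- [BCR] J. Bochnak, M. Coste and M.-F. Roy, *Real algebraic geometry*, Springer-Verlag, Berlin, 1998.
- [DGZ] G. De Marco, G. Gorni and G. Zampieri, *Global inversion of functions: an introduction*, NoDEA **1** (1994), 229–248.
- [Di] J. Dieudonné, *Foundations of modern analysis*, Academic Press, New York, 1960.
- [D] I. I. Dikin, *Iterative solution of problems of linear and quadratic programming*, Soviet Math. Dokl. **8** (1967), 674–675.
- [H] P. Hartman, *Ordinary differential equations*, Wiley, New York, 1964.
- [K] N. Karmarkar, *A new polynomial-time algorithm for linear programming*, Combinatorica **4** (1984), 373–395.
- [R] R. T. Rockafellar, *Convex analysis*, Princeton Univ. Press, Princeton, N.J., 1970.
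- [Wa] T. Ważewski, *Sur l'évaluation du domaine d'existence des fonctions implicites réelles ou complexes*, Ann. Soc. Polon. Math. **20** (1947), 81–120.
- [Wr] S. J. Wright, *Primal-dual interior-point methods*, SIAM, Philadelphia, 1997.
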